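\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\hW}{\widehat W}

\title{Exact Limits of Long-term Safety under\\ Hard Energy Budgets and Matched Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety filter corrects a nominal controller so that a stochastic system stays safe. We determine how much long-term safety is attainable when the energy of the correction is bounded almost surely. We treat control-affine diffusions with Lipschitz nominal dynamics, no limit on the input amplitude, and noise matched to the input ($gg^\top=\sigma\sigma^\top$). If a finite-horizon specification has nominal probability $p\in(0,1)$, the best filter with energy at most $r^2$ meets it with probability exactly $\Phi(\Phi^{-1}(p)+r)$, where $\Phi$ is the standard normal distribution function. This holds in every dimension and for every Borel specification. The optimal filter is unique and myopic: it follows the gradient of the nominal safe probability with an explicit gain. Next, suppose that the energy comes from a battery with capacity $B$ and recharge rate $\rho$, and that the nominal system has exit rate $\lambda$ and satisfies a return condition. We show that the best mean time to failure is $\exp\{(\frac12-\frac\lambda\rho)_+B+o(B)\}$. Finally, for additive noise and Lipschitz safety margins, we give a sampled-data filter that attains the finite-horizon limit up to a prescribed safety margin and a prescribed slack in $r$. To reach failure probability $\epsilon$, it uses a number of pass/fail simulations that is polynomial in $\log(1/\epsilon)$.
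\end{abstract}

\section{Introduction}

An autonomous system is often run by a nominal controller designed for performance, together with a filter that alters the input to protect safety. Under unbounded noise, such a filter must account for risks that build up over a long horizon. It must also react quickly and leave the nominal behavior largely intact. Wang, Jing, Kurniawan, Chern and Nakahira~\cite{wang21,wang24} proposed to build the filter from the long-term safe probability itself. One of their controllers adds to the nominal input a multiple of the gradient of that probability. Their condition is sufficient, and it leaves the gain to the designer. When the probability is computed for the nominal controller, their guarantee concerns trajectories that revert to that controller. When it is computed for the filtered system, it depends on the filter being designed. This raises three questions.

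\textit{Question 1: The exact tradeoff.} What is the largest closed-loop safe probability that a given amount of intervention can buy? Does a myopic filter that knows only the nominal safe probability lose anything against an arbitrary planner?

\textit{Question 2: Indefinite operation.} If intervention is available only at a limited rate, for how long can failure be postponed?

\textit{Question 3: Computation.} Monte Carlo simulation needs about $1/\epsilon$ runs to observe one event of probability $\epsilon$. Must a nearly optimal filter with risk $\epsilon$ pay this price?

We answer these questions when the noise is matched to the input. Intervention is measured by the energy of the correction, and this energy is bounded almost surely. A bound on the mean would not protect the rare trajectories on which the filter works hardest. Indeed, a finite mean energy can buy probability one (Section~\ref{sec:example}).

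\subsection{Related Work}

\textit{Approach A: certificates.} Barrier certificates bound the unsafe probability through martingale inequalities~\cite{prajna}. Necessary and sufficient versions are now known for verifying a given system~\cite{xue}. Exact safe probabilities are characterized in~\cite{chern} and used for control in~\cite{wang21,wang24}. Inverse optimal filters~\cite{krstic} are optimal for a cost constructed from the filter. These results do not give the best safe probability for a prescribed budget.

\textit{Approach B: optimal control.} The logarithmic transformation~\cite{fleming} and path integral control~\cite{kappen} solve problems with \emph{expected} quadratic cost under the matching condition used here. They have been applied to chance constraints in~\cite{patil}. Exponential costs lead to a power transformation~\cite{broek}, which supplies the feedback used within each block of our second theorem. Optimal exit rates for controls in a compact set are studied in~\cite{ari}. Formulas involving a shift of a normal quantile are known for one-dimensional goal problems~\cite{kulldorff}. The closest to ours is that of Andric~\cite{andric}, who treats terminal half-spaces of linear-Gaussian systems by shifting the mean, and notes a lower bound on the energy for other terminal events.

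\textit{Approach C: Gaussian geometry.} The expression $\Phi(\Phi^{-1}(p)+r)$ is the bound in the Gaussian isoperimetric inequality~\cite{borell,sudakov}. There, the perturbation may depend on the entire future of the noise. Martingale proofs of that inequality are given in~\cite{barthe,eldan}, and the use of the normal quantile of a conditional probability martingale appears in~\cite{eldan}. The fact that feedback cannot improve a Gaussian test under a hard energy bound is known in communication~\cite{shepp} and in differential privacy~\cite{smith}. Our upper bound, Lemma~\ref{lem:upper}, is a version of this fact. Algorithms that move a random point into a set given by a membership oracle were introduced in work including~\cite{etesami}. For Gaussian measure, Beigi et al.~\cite{beigi} attain Talagrand's bound on the mean squared distance, and so move most points by $O(\sqrt{\log(1/p)})$.

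\subsection*{Contribution of this paper}

Our central observation is that, under matched noise, every event of nontrivial probability is a Gaussian half-space with respect to a direction that can be computed causally. Hence the upper bound, which is tight for half-spaces, is attained for every specification of every such system. To our knowledge, this attainment and the two results that follow it are new. All three assume Lipschitz nominal dynamics, matched noise, and no prescribed amplitude limit.

\subsubsection*{Result 1} An exact tradeoff (Theorem~\ref{thm:main}). The optimal closed-loop probability is $\Phi(\Phi^{-1}(p)+r)$. The unique optimal filter has the additive form of~\cite{wang21}, with a gain that depends only on the nominal safe probability and the unspent energy.

\subsubsection*{Result 2} An exact lifetime exponent (Theorem~\ref{thm:life}). Under a return condition on the nominal system, the best lifetime grows exponentially with the battery capacity if and only if the recharge rate exceeds twice the nominal exit rate. The exponent is then $\frac12-\frac\lambda\rho$.

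\subsubsection*{Result 3} Rare failures without rare-event simulation (Theorem~\ref{thm:mc}). For additive noise and Lipschitz margins, the optimum is attained up to a margin $\ell$ and a slack $\delta$. The number of simulations is polynomial in $\log(1/\epsilon)$, $1/\delta$, $1/p$, $1/(1-p)$, the noise dimension, and the sensitivity of the margin to the noise divided by $\ell$.

\section{Preliminary}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a path, $a_+=\max\{a,0\}$, and $\sigma^+$ for the pseudoinverse of $\sigma$. Let $\Phi$ be the standard normal distribution function, $\bPhi=1-\Phi$, and $I(p)=\Phi'(\Phi^{-1}(p))$. Then
\begin{equation}\label{eq:quantile}
(\Phi^{-1})'=1/I,\qquad (\Phi^{-1})''=\Phi^{-1}/I^2,\qquad I(p)\ge\tfrac12\min\{p,1-p\}.
\end{equation}
The hazard rate $\Phi'(z)/\bPhi(z)$ is increasing and is at most $1+|z|$. We use two further elementary facts.

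\textit{(F1)} If $gg^\top\preceq\sigma\sigma^\top$, then $w=\sigma^+gv$ satisfies $\sigma w=gv$ and $|w|\le|v|$. Indeed, the range of $g$ lies in that of $\sigma$, and $(\sigma^+g)(\sigma^+g)^\top\preceq\sigma^+\sigma$, which is an orthogonal projection.

\textit{(F2)} Let $W$ be an $(\gF_t)$-Wiener process, and let $w$ be progressively measurable with $\int_0^T|w_s|^2ds=r^2$ almost surely. Given $\gF_t$, the integral $\int_t^Tw\cdot dW$ is centered normal with variance $r^2-\int_0^t|w_s|^2ds$. This follows because $\exp(a\int w\cdot dW-\frac{a^2}{2}\int|w|^2ds)$ is a martingale for each real $a$.

\section{Problem Statement}

Subsection~\ref{ss:system} describes the system and the admissible filters. Subsection~\ref{ss:spec} defines the specifications, and subsection~\ref{ss:goals} gives the two design problems.

\subsection{Control System Description}\label{ss:system}

The state $X_t\in\R^n$ obeys
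\[
dX_t=(f(X_t)+g(X_t)U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
where $W$ is a Wiener process in $\R^\omega$. The input is $U_t=N(X_t)+v_t$, where $N$ is the nominal controller and $v_t\in\R^m$ is the correction. With $b=f+gN$, we have
\begin{equation}\label{eq:sys}
dX_t=(b(X_t)+g(X_t)v_t)\,dt+\sigma(X_t)\,dW_t,\qquad \En_t:=\int_0^t|v_s|^2ds .
\end{equation}
Throughout, $b$ and $\sigma$ are globally Lipschitz and $g$ is Borel. We denote the nominal law, for which $v=0$, by $\mP_x$.

\begin{assumption}[Matched noise]\label{as:match}
$g(z)g(z)^\top=\sigma(z)\sigma(z)^\top$ for all $z\in\R^n$.
\end{assumption}

After a rescaling of the input, this is the standard hypothesis of path integral control~\cite[eq.~(26)]{patil}. It holds, in suitable units, when the noise enters through the actuators. It allows underactuated and degenerate systems. Corollary~\ref{cor:unmatched} relaxes it.

\begin{definition}[Filter]
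A filter is a weak solution $(X,v,W)$ of \eqref{eq:sys} on a filtered probability space, with $v$ progressively measurable and $\En_t$ finite. Its probability measure is denoted by $\mQ$. It is a \emph{feedback filter} if $v$ is a predictable functional of the state path.
\end{definition}

Filters may thus use memory and randomization. Suppose that a predictable functional $v$ has deterministically bounded energy on bounded intervals, and that $gv=\sigma w$ with $|w|$ at most a constant times $|v|$. By Girsanov's theorem~\cite[Sec.~3.5]{ks}, its closed loop is obtained from the nominal system by the densities
\begin{equation}\label{eq:girsanov}
\frac{d\mQ}{d\mP_x}\Big|_{\gF_t}=\exp\Big(\int_0^tw\cdot d\hW-\frac12\int_0^t|w_s|^2ds\Big).
\end{equation}
Here $\hW$ is the Wiener process that drives the nominal system, and $W=\hW-\int w\,ds$. The two measures have the same null sets on each bounded interval.

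\subsection{Probabilistic Characterization of Safe Behaviors}\label{ss:spec}

A \emph{specification} is a Borel set $A$ of continuous state paths on $[0,H]$. For a safe set $\gC=\{\phi\ge0\}$ with $\phi$ continuous, the main examples are forward invariance and forward convergence:
\[
A=\Big\{\min_{t\le H}\phi(X_t)\ge0\Big\},\qquad A=\Big\{\max_{t\le H}\phi(X_t)\ge0\Big\}.
\]
Let $M_t=\mP_x(A\mid X_s,\ s\le t)$ be the probability of meeting $A$ if the nominal controller is used from time $t$ on. The nominal equation is unique in law. By the martingale representation theorem~\cite[Thm.~III.4.29]{js}, $M$ is therefore continuous, and there is a predictable functional $D_t\in\R^n$ of the state path such that
\begin{equation}\label{eq:rep}
dM_t=D_t^\top\big(dX_t-b(X_t)\,dt\big),\qquad M_0=\mP_x(A),\qquad M_H=\one_A .
\end{equation}
By the Markov property, $M_t$ is also the nominal conditional probability of $A$ in any larger filtration in which the driving noise is a Wiener process. Let $\tau\le H$ be the first time that $M_t\in\{0,1\}$. After $\tau$, the martingale $M$ is constant.

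For forward invariance, let $\Gamma=\inf\{t:\phi(X_t)<0\}$ and $\mathbf F(z,T)=\mP_z(\Gamma\ge T)$. Before the first exit, $M_t=\mathbf F(X_t,H-t)$, and $D_t=\nabla\mathbf F(X_t,H-t)$ wherever $\mathbf F$ is smooth. These are the safe probability and gradient of~\cite{wang21} for a receding horizon. Our proofs need no smoothness of $\mathbf F$.

\subsection{Design Goals}\label{ss:goals}

For a finite mission, we maximize $\mQ(A)$ subject to
\begin{equation}\label{eq:budget}
\En_H\le r^2\quad\text{almost surely}.
\end{equation}
For indefinite operation, we maximize $\mE_\mQ[\Gamma]$ subject to
\begin{equation}\label{eq:battery}
\En_t-\En_s\le B+\rho\,(t-s)\quad\text{for all }0\le s\le t,\text{ almost surely}.
\end{equation}
Condition \eqref{eq:battery} says that an initially full battery with capacity $B$ and recharge rate $\rho$ is never overdrawn. In both problems, safety is evaluated for the filtered system.

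\section{Proposed Method}

Subsections~\ref{ss:main} and~\ref{ss:life} solve the two design problems. Subsection~\ref{ss:mc} replaces exact probabilities and gradients by finitely many simulations.

\subsection{Exact Conditions to Assure Safety}\label{ss:main}

We propose the feedback filter
\begin{equation}\label{eq:filter}
v_t=\frac{R_t}{I(M_t)}\,g(X_t)^\top D_t\quad\text{for }t<\tau,\qquad v_t=0\quad\text{for }t\ge\tau,\qquad R_t=\sqrt{r^2-\En_t}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:match} holds. Let $A$ be a specification with $p=\mP_x(A)\in(0,1)$, and let $r>0$. Over all filters that satisfy \eqref{eq:budget},
\begin{equation}\label{eq:law}
\max\ \mQ(A)=\Phi\big(\Phi^{-1}(p)+r\big).
\end{equation}
The filter \eqref{eq:filter} attains the maximum, and every maximizer satisfies \eqref{eq:filter} $dt\otimes\mQ$-almost everywhere.
\end{theorem}

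\begin{proof}[Proof (Theorem~\ref{thm:main})]
Write $y=\Phi^{-1}(p)$. The upper bound is Lemma~\ref{lem:upper}, which is stated below.

\emph{Attainment.} We work under the nominal measure. For $t<\tau$, set
\[
Y_t=\Phi^{-1}(M_t),\qquad \alpha_t=\frac{\sigma(X_t)^\top D_t}{I(M_t)},\qquad
R_t=r\exp\Big(-\frac12\int_0^t|\alpha_s|^2ds\Big),\qquad w_t=R_t\alpha_t,
\]
and set $w_t=0$ for $t\ge\tau$. Define $v$ by the first two formulas in \eqref{eq:filter}, with this $R$. Assumption~\ref{as:match} gives $gv=\sigma w$ and $|v|=|w|$. Since $d(R_t^2)=-|w_t|^2dt$, we have $R_t^2=r^2-\En_t$. So \eqref{eq:filter} and \eqref{eq:budget} hold, and $\Xi_t=\int_0^tw\cdot d\hW$ is a continuous martingale on $[0,H]$.

By \eqref{eq:quantile}, \eqref{eq:rep} and It\^o's formula, for $t<\tau$,
\[
dY_t=\alpha_t\cdot d\hW_t+\tfrac12Y_t|\alpha_t|^2dt,\qquad dR_t=-\tfrac12R_t|\alpha_t|^2dt .
\]
The drifts cancel in the product, and hence
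\begin{equation}\label{eq:key}
R_tY_t=ry+\Xi_t,\qquad t<\tau .
\end{equation}
Let $t\uparrow\tau$. The right-hand side tends to the finite limit $ry+\Xi_H$. Meanwhile $Y_t\to+\infty$ on $A$, and $Y_t\to-\infty$ on its complement. It follows that $R_t\to0$, so $\int_0^H|w_t|^2dt=r^2$ almost surely. By (F2), $\Xi_H\sim\mathcal N(0,r^2)$. The signs in \eqref{eq:key} also show that $ry+\Xi_H\ge0$ on $A$ and $ry+\Xi_H\le0$ on its complement. Therefore
\begin{equation}\label{eq:halfspace}
A=\{\Xi_H>-ry\}\quad\text{up to a null set}.
\end{equation}
By \eqref{eq:girsanov}, the closed loop has density $\exp(\Xi_H-r^2/2)$. Under $\mQ$ we thus have $\Xi_H\sim\mathcal N(r^2,r^2)$, and \eqref{eq:halfspace} gives $\mQ(A)=\Phi(y+r)$.

\emph{Uniqueness.} Take any maximizer, and construct $w$, $\mP$, $\hW$ and $\Xi$ from it as in the proof of Lemma~\ref{lem:upper}. Equality in \eqref{eq:np} forces $A=\{\Xi_{H+1}>-ry\}$ almost surely. Let $\bar R_t=(r^2-\int_0^t|w_s|^2ds)^{1/2}$. By (F2), for $t\le H$,
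\[
M_t=\Phi\big((ry+\Xi_t)/\bar R_t\big)\in(0,1)\ \text{ if }\bar R_t>0,\qquad M_t\in\{0,1\}\ \text{ if }\bar R_t=0 .
\]
Thus $\bar R$ first vanishes at time $\tau\le H$. Since $|w|\le|v|$ and $\En_H\le r^2$, we get $|w|=|v|$ almost everywhere on $[0,H]$. In particular, $\bar R_t^2=r^2-\En_t$ and $v=0$ after $\tau$.

Before $\tau$, we have $\bar R_tY_t=ry+\Xi_t$. Comparing martingale parts gives $w=\bar R\alpha$. Put $v^*=\bar R\,g^\top D/I(M)$. Then $gv=\sigma w=gv^*$ and $|v|=|w|=|v^*|$. The vector $v-v^*$ lies in the kernel of $g$, so it is orthogonal to $v^*$. Hence $v=v^*$.
\end{proof}

\begin{lemma}\label{lem:upper}
Suppose that $gg^\top\preceq\sigma\sigma^\top$. Allow a random initial state, and suppose that the nominal probability of $A$ under this initial law is at most $p\in(0,1)$. Then every filter that satisfies \eqref{eq:budget} has $\mQ(A)\le\Phi(\Phi^{-1}(p)+r)$.
\end{lemma}

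\begin{proof}
Let $y=\Phi^{-1}(p)$, and let $w=\sigma^+gv$ on $[0,H]$. By (F1), $\int_0^H|w_t|^2dt\le r^2$. Extend $W$ to $[0,H+1]$, enlarging the space if necessary. On $(H,H+1]$, let $w$ be a fixed unit vector multiplied by $(r^2-\int_0^H|w_t|^2dt)^{1/2}$. The total energy of $w$ is now exactly $r^2$. Define
\[
\frac{d\mP}{d\mQ}=\exp\Big(-\int_0^{H+1}w\cdot dW-\frac{r^2}2\Big),\qquad \hW=W+\int w\,dt,\qquad \Xi_t=\int_0^tw\cdot d\hW .
\]
Under $\mP$, the process $\hW$ is a Wiener process, the initial law is unchanged, and $X$ solves the nominal equation on $[0,H]$. So $\mP(A)\le p$. By (F2), $\Xi_{H+1}\sim\mathcal N(0,r^2)$ under $\mP$. Moreover, $d\mQ/d\mP=\exp(\Xi_{H+1}-r^2/2)$. The event $A^*=\{\Xi_{H+1}>-ry\}$ thus has $\mP(A^*)=p$ and $\mQ(A^*)=\Phi(y+r)$. The Neyman--Pearson argument gives
\begin{equation}\label{eq:np}
\mQ(A^*)-\mQ(A)\ge e^{-r^2/2}\,\mE_\mP\big[(\one_{A^*}-\one_A)(e^{\Xi_{H+1}}-e^{-ry})\big]\ge0,
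\end{equation}
since the integrand is nonnegative.
\end{proof}

\begin{corollary}\label{cor:energy}
Under the hypotheses of Theorem~\ref{thm:main}, the least almost-sure energy bound under which $\mQ(A)\ge1-\epsilon$ is attainable, for $\epsilon\in(0,1)$, is
$\big(\Phi^{-1}(1-\epsilon)-\Phi^{-1}(p)\big)_+^2$.
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{cor:energy})]
If $p\ge1-\epsilon$, take $v=0$. Otherwise, solve \eqref{eq:law} for $r$.
\end{proof}

\begin{corollary}\label{cor:unmatched}
Drop Assumption~\ref{as:match}, and let $V$ be the supremum of $\mQ(A)$ subject to \eqref{eq:budget}. Let $c>0$. If $gg^\top\succeq c^2\sigma\sigma^\top$, then $V\ge\Phi(\Phi^{-1}(p)+cr)$. If $gg^\top\preceq c^2\sigma\sigma^\top$, then $V\le\Phi(\Phi^{-1}(p)+cr)$.
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{cor:unmatched})]
For the first claim, let $w$ be the optimal correction for the input matrix $\sigma$ and the budget $c^2r^2$. By (F1) with the roles of the matrices exchanged, $v=g^+\sigma w$ produces the same drift and has $|v|\le|w|/c$. For the second claim, apply Lemma~\ref{lem:upper} to $g/c$ and $cv$.
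\end{proof}

\begin{remark}[Role of matching]
Let $b=0$, let $g$ and $\sigma$ be constant and invertible, and let $A$ be a terminal half-space with normal $e$. Applying Theorem~\ref{thm:main} to the scalar process $e^\top X$ gives $V=\Phi(\Phi^{-1}(p)+r|g^\top e|/|\sigma^\top e|)$. So both bounds in Corollary~\ref{cor:unmatched} are sharp. For these systems, a law that depends only on $p$ and $r$ requires $gg^\top$ to be proportional to $\sigma\sigma^\top$.
\end{remark}

\begin{remark}[A myopic certificate]
Under Assumption~\ref{as:match}, take any filter satisfying \eqref{eq:budget}, and put $R_t=\sqrt{r^2-\En_t}$. While $R_t>0$ and $t<\tau$, It\^o's formula shows that $\Phi(Y_t+R_t)$ has drift
\[
-\frac{\Phi'(Y_t+R_t)}{2R_t}\,\Big|v_t-\frac{R_t}{I(M_t)}g(X_t)^\top D_t\Big|^2 .
\]
This is the rate at which the current action gives up attainable safety. No Hessian is needed to evaluate it.
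\end{remark}

\begin{remark}[Isoperimetry]
Take $x=0$, $b=0$, and $g=\sigma$ the identity. Under \eqref{eq:filter}, the Wiener path $W=X-\int v\,dt$ lies within Cameron--Martin distance $r$ of $A$ with probability at least $\Phi(\Phi^{-1}(p)+r)$. This is the Gaussian isoperimetric inequality, which our proof did not use. Theorem~\ref{thm:main} adds that the perturbation can be chosen causally, and that every set is extremal for causal perturbations.
\end{remark}

\subsection{Safe Control over an Unlimited Horizon}\label{ss:life}

For indefinite operation, we assume that the nominal system has a well-defined exit rate, and that returning to a fixed set carries no extra exponential cost.

\begin{assumption}[Exit rate and return]\label{as:rate}
There are $\lambda\in(0,\infty)$ and a Borel set $\gG\subseteq\gC$ containing $x$ such that both
\[
\overline p(T)=\sup_{z\in\gC}\mP_z(\Gamma\ge T)\qquad\text{and}\qquad
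\underline p(T)=\inf_{z\in\gG}\mP_z(\Gamma\ge T,\ X_T\in\gG)
\]
equal $e^{-\lambda T+o(T)}$ as $T\to\infty$.
\end{assumption}

The standard example is a smooth, uniformly elliptic diffusion in a bounded, connected, smooth domain. There $\gG$ is a closed ball in the interior, and $\lambda$ is the principal Dirichlet eigenvalue (see~\cite{champagnat}). Our proof does not use ellipticity.

Suppose that $\rho>2\lambda$. Fix $T$ so large that $\lambda_T=-T^{-1}\log\underline p(T)$ lies in $(0,\rho/2)$, and put
\[
k=\frac{\rho}{2\lambda_T}>1,\qquad \theta=\frac{k-1}{2k}=\frac12-\frac{\lambda_T}{\rho}.
\]
Let $A_j$ be the event that $X$ stays in $\gC$ during $[jT,(j+1)T]$ and ends this block in $\gG$. Let $M^j$ and $D^j$ be given by \eqref{eq:rep} for $A_j$. We use
\begin{equation}\label{eq:block}
v_t=k\,g(X_t)^\top D^j_t/M^j_t,\qquad jT\le t<(j+1)T,
\end{equation}
until the first time $\chi$ at which $\max_{s\le t}\{\En_t-\En_s-\rho(t-s)\}$ reaches $B$. From then on, $v=0$. This filter satisfies \eqref{eq:battery} by construction. The proof below shows that it never divides by zero.

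\begin{theorem}\label{thm:life}
Suppose that Assumptions~\ref{as:match} and~\ref{as:rate} hold. For every $\rho>0$,
\begin{equation}\label{eq:exponent}
\lim_{B\to\infty}\frac1B\log\,\sup\ \mE_\mQ[\Gamma]=\Big(\frac12-\frac\lambda\rho\Big)_+,
\end{equation}
where the supremum is over all filters that satisfy \eqref{eq:battery}. If $\rho>2\lambda$, then for every $B>0$ and every integer $J\ge1$, the filter \eqref{eq:block} satisfies
\begin{equation}\label{eq:finite}
\mQ(\Gamma<JT)\le J\,e^{-\theta(B-2\rho T)} .
\end{equation}
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{thm:life})]
Assume first that $\rho>2\lambda$.

\emph{Every block completed before $\chi$ is safe.} Consider a block with $\chi>jT$ and $X_{jT}\in\gG$. Then $M^j_{jT}\ge\underline p(T)>0$. Put $w=k\sigma^\top D^j/M^j$, so that $\sigma w=gv$ and $|w|=|v|$. Under the nominal measure, before $\chi$ and before its first zero, $M^j_t/M^j_{jT}$ is the stochastic exponential of $k^{-1}\int_{jT}^tw\cdot d\hW$. This integral has quadratic variation at most $(B+\rho T)/k^2$. So $M^j$ remains positive up to and including time $\min\{\chi,(j+1)T\}$. If $\chi\ge(j+1)T$, then $\one_{A_j}=M^j_{(j+1)T}>0$, and the next block starts in $\gG$. By induction, the filter is well defined and
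\begin{equation}\label{eq:incl}
\{\Gamma<JT\}\subseteq\{\chi<JT\}\quad\text{almost surely}.
\end{equation}

\emph{The battery rarely empties.} Under $\mQ$, within block $j$ and before $\chi$,
\[
d\log M^j_t=\frac1k\,w_t\cdot dW_t+\frac{k-1/2}{k^2}|w_t|^2dt .
\]
By the choice of $\theta$, this gives
\[
\theta\,d\En_t-(k-1)\,d\log M^j_t=-2\theta\,w_t\cdot dW_t-2\theta^2|w_t|^2dt .
\]
Hence $e^{\theta(\En_t-\En_{jT})}(M^j_{jT}/M^j_t)^{k-1}$, stopped at $\chi$, is an exponential martingale that starts at one. Let $e_j=\En_{(j+1)T}-\En_{jT}$. Since $M^j_t\le1$, we obtain
\[
\mE_\mQ\big[e^{\theta e_j}\mid\gF_{jT}\big]\le\underline p(T)^{-(k-1)}=e^{\theta\rho T}.
\]
This also holds on $\{\chi\le jT\}$, where $e_j=0$. For each $i$, the sequence $\exp\{\theta\sum_{l=i}^j(e_l-\rho T)\}$, $j\ge i-1$, is therefore a nonnegative supermartingale that starts at one.

If $\chi<JT$, then $\En_\chi-\En_s=B+\rho(\chi-s)$ for some $s\le\chi$. Let $s$ lie in block $i$ and $\chi$ in block $j$, with $i\le j<J$. Since $\chi-s\ge(j-i-1)T$, we have
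\[
\sum_{l=i}^j(e_l-\rho T)\ge B-2\rho T .
\]
The maximal inequality for supermartingales, a union bound over $i$, and \eqref{eq:incl} now give \eqref{eq:finite}. For large $B$, the choice $J=\lfloor\frac12e^{\theta(B-2\rho T)}\rfloor$ gives $\mE_\mQ[\Gamma]\ge JT/2$. So the lower limit in \eqref{eq:exponent} is at least $\theta$. Finally, $\theta\to\frac12-\frac\lambda\rho$ as $T\to\infty$.

\emph{No filter does better.} Take any filter that satisfies \eqref{eq:battery}. Let
\[
T'=aB,\qquad a=\frac{2\lambda}{\rho(\rho-2\lambda)},\qquad
q=\bPhi\Big(\Phi^{-1}(\overline p(T'))+\sqrt{B+\rho T'}\Big).
\]
Condition on $\{\Gamma\ge jT'\}$, if this event has positive probability, and shift time by $jT'$. The result is a filter with a random initial state in $\gC$ and energy at most $B+\rho T'$ on $[0,T']$. Lemma~\ref{lem:upper} gives $\mQ(\Gamma\ge(j+1)T')\le(1-q)\,\mQ(\Gamma\ge jT')$. Thus $\mE_\mQ[\Gamma]\le T'/q$.

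By Assumption~\ref{as:rate}, $\Phi^{-1}(\overline p(T'))=-(1+o(1))\sqrt{2\lambda aB}$ as $B\to\infty$. Our choice of $a$ gives
\[
\sqrt{1+\rho a}-\sqrt{2\lambda a}=\sqrt{1-2\lambda/\rho}.
\]
Therefore $\log(1/q)=(\frac12-\frac\lambda\rho)B+o(B)$, which proves \eqref{eq:exponent} for $\rho>2\lambda$.

If $\rho\le2\lambda$, every admissible filter is also admissible for each $\rho'>2\lambda$. Letting $\rho'\downarrow2\lambda$ shows that the upper limit is at most zero. The filter $v=0$ has a positive mean lifetime that does not depend on $B$, so the lower limit is at least zero.
\end{proof}

\subsection{Safe Control from Finitely Many Simulations}\label{ss:mc}

The gain in \eqref{eq:filter} is singular at $M=0$ and $M=1$, so estimated probabilities cannot simply be substituted into it. We instead use a regularized filter whose errors are always small \emph{relative} to the remaining risk.

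In this subsection, $g=\sigma$ is a constant matrix of full column rank. The filter can then compute
\[
\hW_t:=W_t+\int_0^tv_s\,ds=\sigma^+\Big(X_t-x-\int_0^tb(X_s)\,ds\Big)
\]
from the state path. For a continuous noise path $z$ with $z_0=0$, let $X^z$ solve $X^z_t=x+\int_0^tb(X^z_s)ds+\sigma z_t$. Let $S(z)$ be its safety margin. For example, $S(z)=\min_{t\le H}\phi(X^z_t)$ for invariance, and the maximum is used for convergence. The filtered system meets the specification when $S(\hW)\ge0$. We assume that
\begin{equation}\label{eq:lip}
|S(z)-S(z')|\le L\|z-z'\|_\infty .
\end{equation}
In both examples, if $\phi$ is Lipschitz, Gr\"onwall's inequality gives \eqref{eq:lip} with $L=\mathrm{Lip}(\phi)\|\sigma\|e^{\mathrm{Lip}(b)H}$. If $b$ is contracting at rate $c_0>0$ in the Euclidean norm, the exponential can be replaced by $1+\mathrm{Lip}(b)/c_0$.

Fix $\ell>0$. A \emph{rollout} is one evaluation, on a piecewise linear path $z$, of a fixed Borel function $\mathsf o(z)\in\{0,1\}$. We require only that $\mathsf o(z)=1$ when $S(z)\ge2\ell/3$, and that $\mathsf o(z)=0$ when $S(z)\le\ell/3$. A rollout is thus a pass/fail simulation of the nominal system, with room for numerical error.

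\begin{theorem}\label{thm:mc}
There is an absolute constant $c$ with the following property. Suppose that $g=\sigma$ is constant with full column rank and that \eqref{eq:lip} holds. Let $r,\ell>0$ and $p,\delta\in(0,1)$, and suppose that $S(W)\ge\ell$ with probability at least $p$. Put
\[
\nu=\max\Big\{2,\ \omega,\ \frac{L\sqrt H}{\ell},\ r,\ \frac1\delta,\ \frac1p,\ \frac1{1-p}\Big\}.
\]
Then there is a piecewise constant filter that uses at most $\nu^c$ updates and $\nu^c$ rollouts, each rollout having at most $\nu^c$ linear pieces. On every trajectory it satisfies $\En_H\le r^2$ and $|v_t|\le\nu^c/\sqrt H$, and
\begin{equation}\label{eq:mc}
\mQ\big(S(\hW)\ge0\big)\ge\Phi\big(\Phi^{-1}(p)+r-\delta\big).
\end{equation}
This probability includes the randomness of the rollouts.
\end{theorem}

\begin{proof}[Proof (Theorem~\ref{thm:mc})]
Brownian scaling preserves energy and replaces $L$ by $L\sqrt H$, so we take $H=1$. Let $y=\Phi^{-1}(p)$ and $\eta=1/(50\nu^3)$. On the rectangle $[\eta,1-\eta]\times[0,r]$, define
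\begin{equation}\label{eq:potential}
Z(\mu,R)=\Phi^{-1}(\mu)+R\Big(1-\frac\eta\mu\Big),\qquad \Psi(\mu,R)=\bPhi(Z(\mu,R)).
\end{equation}
The function $\Psi$ will bound the risk. The factor $1-\eta/\mu$ ensures that $\Psi(\eta,R)=1-\eta$ for every $R$. Its other properties are collected in Lemma~\ref{lem:potential} below. With $\Lambda$ from that lemma, set
\[
\beta=\frac\eta\Lambda\,\bPhi(y+r),\qquad d=\frac1{6\nu}.
\]
Let $K$ be the least positive integer such that
\begin{equation}\label{eq:K}
2\omega K\exp\big(-Kd^2/(2\omega)\big)\le\beta,\qquad r/\sqrt K\le d/2 .
\end{equation}
The numbers $\Lambda$, $\log(1/\beta)$ and $K$ are bounded by fixed powers of $\nu$. The update period is $h=1/J$, where $J$ is a multiple of $K$ that is chosen last. Below, $O(\cdot)$ hides a fixed power of $\nu$ that does not depend on $J$.

\emph{Step 1: smoothing.} Let $\Pi$ denote linear interpolation on the coarse grid $\{i/K\}$, and let $W'$ be an independent Wiener process. Define
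\[
\psi(z)=\eta+(1-2\eta)\,\mE\big[\mathsf o\big(\Pi(z+K^{-1/2}W')\big)\big]\in[\eta,1-\eta].
\]
This depends only on the $K$ coarse increments of $z$. The $i$th increment is perturbed by $\zeta_i/K$, where $\zeta_i$ is standard normal in $\R^\omega$. Differentiating the Gaussian density with respect to this increment gives
\begin{equation}\label{eq:stein}
\nabla_i\psi=(1-2\eta)K\,\mE[\mathsf o\,\zeta_i],\qquad |\nabla_i\psi|\le K,\qquad \|\nabla_i^2\psi\|\le K^2 .
\end{equation}

Call $z$ \emph{regular} if $\|z-\Pi z\|_\infty\le d$. By \eqref{eq:K} and the tail bounds for the maxima of Brownian motion and the Brownian bridge, each of the events $\|K^{-1/2}W'\|_\infty>d$ and $\|W-\Pi W\|_\infty>d/2$ has probability at most $\beta$. If $v$ has energy at most $r^2$, then $\int v\,dt$ is within $r/\sqrt K\le d/2$ of its interpolant. So under any filter that satisfies \eqref{eq:budget}, $\hW$ is regular with probability at least $1-\beta$.

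For regular $z$, with probability at least $1-\beta$, the margins of $z$ and $\Pi(z+K^{-1/2}W')$ differ by at most $2Ld\le\ell/3$. Consequently,
\begin{align}
&\psi(z)\le\eta+\beta\quad\text{if $z$ is regular and }S(z)<0,\label{eq:terminal}\\
&\mE[\psi(W)]\ge\eta+(1-2\eta)(p-2\beta)\ge p-3\eta .\label{eq:initial}
\end{align}

\emph{Step 2: the filter.} At time $jh$, continue the observed path $\hW$ by an independent Wiener process. Let $\mu_j$ and $a_j$ be the means of $\psi$ and $\nabla_i\psi$ over this continuation, where $i$ is the coarse interval that contains $[jh,(j+1)h]$. Thus $\mu_0=\mE[\psi(W)]$ and $\mu_J=\psi(\hW)$. Starting from $R_0=r$, the filter does the following for $j=0,\dots,J-1$.
\begin{enumerate}
\item It draws $J$ independent copies of the continuation and of $W'$, and performs the corresponding rollouts.
\item It forms $\hat\mu_j$ and $\hat a_j$ by replacing the expectations in $\psi$ and \eqref{eq:stein} with sample means. It projects $\hat a_j$ onto the ball of radius $K$.
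\item It sets $\gamma_j=Z_\mu(\hat\mu_j,R_j)\,\hat a_j$ and applies $v=R_j\gamma_j$ during $[jh,(j+1)h)$. Here subscripts $\mu$ and $R$ denote partial derivatives.
\item It updates $R_{j+1}=R_j\sqrt{1-h|\gamma_j|^2}$.
\end{enumerate}
We have $|\gamma_j|\le\Lambda K$, and we require $h(\Lambda K)^2\le\frac12$. Step $j$ uses energy $R_j^2-R_{j+1}^2$. Hence the total energy is at most $r^2$, and $|v|\le r\Lambda K$. The sample means are unbiased, and projection does not increase the error. Given the past, the error $\varepsilon_j=|\hat\mu_j-\mu_j|+|\hat a_j-a_j|$ therefore satisfies
\begin{equation}\label{eq:err}
\mE[\varepsilon_j]\le(1+K\sqrt\omega)\sqrt h .
\end{equation}

\emph{Step 3: one update.} Condition on the past and on the rollouts at time $jh$. The next increment of $\hW$ is $hv+\sqrt h\,\xi$, with $\xi$ standard normal. Let $F(u)$ be the value of $\mu_{j+1}$ when this increment equals $u$. Then
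\[
\mu_j=\mE[F(\sqrt h\,\xi)],\qquad a_j=\mE[\nabla F(\sqrt h\,\xi)],\qquad |\nabla F|\le K,\qquad\|\nabla^2F\|\le K^2 .
\]
In particular, $|\nabla F(u)-a_j|\le K^2(|u|+\sqrt{h\omega})$. For $\Delta=\mu_{j+1}-\mu_j$, this yields
\[
|\Delta|\le K\big(h|v|+\sqrt h\,|\xi|+\sqrt{h\omega}\big),\qquad \Delta=\sqrt h\,a_j\cdot\xi+O\big(h(1+|\xi|^2)\big).
\]
Also, $\mE[\Delta]=\mE[F(hv+\sqrt h\,\xi)-F(\sqrt h\,\xi)]$. We obtain
\begin{equation}\label{eq:moments}
\begin{gathered}
\mE[\Delta]=hR_j\,a_j\cdot\gamma_j+O(h^2),\qquad \mE[\Delta^2]=h|a_j|^2+O(h^{3/2}),\\
R_{j+1}-R_j=-\tfrac12hR_j|\gamma_j|^2+O(h^2).
\end{gathered}
\end{equation}

Write $\Psi_j=\Psi(\mu_j,R_j)$. Suppose that $J$ exceeds a sufficiently large fixed power of $\nu$. By Lemma~\ref{lem:potential}(b), on the segment from $(\mu_j,R_j)$ to $(\mu_{j+1},R_{j+1})$,
\[
\Psi\le\Psi_j\exp\big\{\Lambda(|\Delta|+|R_{j+1}-R_j|)\big\}\le\Psi_j\,e^{1+|\xi|/\sqrt\omega}.
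\]
The third derivatives on that segment are at most $\Lambda$ times this bound. Since $\mE[(1+|\xi|)^3e^{|\xi|/\sqrt\omega}]=O(1)$, Taylor's formula and \eqref{eq:moments} give
\[
\mE[\Psi_{j+1}]\le\Psi_j+h\Big[\tfrac12\Psi_{\mu\mu}|a_j|^2+R_j\Psi_\mu\,a_j\cdot\gamma_j-\tfrac12R_j\Psi_R|\gamma_j|^2\Big]+O(h^{3/2})\,\Psi_j ,
\]
with derivatives evaluated at $(\mu_j,R_j)$.

Now $\gamma_j=Z_\mu(\mu_j,R_j)a_j+O(\varepsilon_j)$. With this substitution, the bracket equals $|a_j|^2$ times the expression in Lemma~\ref{lem:potential}(a), plus $O(\varepsilon_j)\Psi_j$. It is therefore at most $O(\varepsilon_j)\Psi_j$. The value $\Psi_j$ does not depend on the rollouts at time $jh$, so we may average over them using \eqref{eq:err}. This gives $\mE_\mQ[\Psi_{j+1}]\le(1+O(h^{3/2}))\,\mE_\mQ[\Psi_j]$. We can thus choose $J$, bounded by a fixed power of $\nu$, such that
\begin{equation}\label{eq:growth}
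\mE_\mQ[\Psi_J]\le e^{O(\sqrt h)}\,\Psi_0\le e^\eta\,\Psi_0 .
\end{equation}
The filter uses $J$ updates and $J^2$ rollouts.

\emph{Step 4: the failure probability.} If $\hW$ is regular and $S(\hW)<0$, then \eqref{eq:terminal} and Lemma~\ref{lem:potential}(b) give $\Psi_J\ge(1-\eta)e^{-\Lambda\beta}\ge e^{-3\eta}$. By Markov's inequality and \eqref{eq:growth},
\[
\mQ(S(\hW)<0)\le\beta+e^{4\eta}\Psi_0 .
\]
The function $Z$ increases in $\mu$. Also, $p-3\eta\ge p/2$, and $(\Phi^{-1})'\le4\nu$ on $[p/2,p]$. So \eqref{eq:initial} gives
\[
Z(\mu_0,r)\ge y+r-12\nu\eta-2\nu^2\eta\ge y+r-\delta/2 .
\]
Since $\beta\le\eta\,\bPhi(y+r)$, the failure probability is at most $e^{5\eta}\,\bPhi(y+r-\delta/2)$.

On $[y-1,\infty)$, the hazard rate is at least
\[
\Phi'(y-1)\ge\frac{\sqrt{2\pi}}{e}\,I(p)^2\ge\frac1{5\nu^2},
\]
where we used $(y-1)^2\le2y^2+2$ and \eqref{eq:quantile}. Hence
\[
\frac{\bPhi(y+r-\delta)}{\bPhi(y+r-\delta/2)}\ge\exp\Big(\frac{\delta}{10\nu^2}\Big)\ge e^{5\eta}.
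\]
This proves \eqref{eq:mc}.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $0<\eta<1/4$. On $[\eta,1-\eta]\times[0,r]$, the functions in \eqref{eq:potential} have the following properties.
\begin{enumerate}
\item[(a)] $\frac12\Psi_{\mu\mu}+RZ_\mu\Psi_\mu-\frac12RZ_\mu^2\Psi_R\le0$.
\item[(b)] Let $\Lambda=((2+r)/\eta)^{c_1}$, where $c_1$ is a sufficiently large absolute constant. Then $|Z_\mu|,|Z_{\mu\mu}|\le\Lambda$, and every partial derivative of $\Psi$ of order at most three is bounded in absolute value by $\Lambda\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=\Phi^{-1}(\mu)$, $s=\mu/I(\mu)>0$ and $q=R\eta/\mu\ge0$. Then
\[
Z=u+R-q,\qquad RZ_R=R-q,\qquad \mu Z_\mu=s+q,\qquad \mu^2Z_{\mu\mu}=us^2-2q .
\]
By the chain rule, the expression in (a) equals $-\frac12\Phi'(Z)\,[Z_{\mu\mu}-(u-2q)Z_\mu^2]$. Expanding gives
\[
\mu^2\big[Z_{\mu\mu}-(u-2q)Z_\mu^2\big]=2q\,(s^2-us-1)+q^2(4s-u)+2q^3 .
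\]
A standard normal variable conditioned to lie below $u$ has variance $(s^2-us-1)/s^2$. So $s^2-us-1\ge0$, which also implies $s>u$. All three terms on the right are therefore nonnegative, and (a) follows.

By \eqref{eq:quantile} and the identity $(\Phi^{-1})'''=(1+2u^2)/I^3$, the function $Z$ and its derivatives up to order three are bounded by a fixed power of $(2+r)/\eta$. The bound on the hazard rate gives $|\bPhi^{(i)}(z)|\le(1+|z|)^i\,\bPhi(z)$ for $i\le3$. The chain rule now yields (b).
\end{proof}

\begin{corollary}\label{cor:polylog}
In the setting of Theorem~\ref{thm:mc}, let $0<\epsilon<1-p$. Failure probability at most $\epsilon$ is attained with energy at most
$(\Phi^{-1}(1-\epsilon)-\Phi^{-1}(p)+\delta)^2$.
The number of rollouts is polynomial in $\log(1/\epsilon)$, $\omega$, $L\sqrt H/\ell$, $1/\delta$, $1/p$ and $1/(1-p)$.
\end{corollary}

\begin{proof}[Proof (Corollary~\ref{cor:polylog})]
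Take $r=\Phi^{-1}(1-\epsilon)-\Phi^{-1}(p)+\delta$, which is at most $\sqrt{2\log(1/\epsilon)}+\sqrt{2\log(1/p)}+1$.
\end{proof}

When $p$ equals the nominal probability of having margin $\ell$, Corollary~\ref{cor:energy} shows that $(r-\delta)^2$ is the least energy with which any filter secures that margin with probability $1-\epsilon$. Our filter spends at most $r^2$ and secures margin zero. We have not optimized the exponent $c$, and the proof does not give practical sample sizes.

\section{Example Use Case}

This section evaluates the results in closed form. It involves no simulations.

\subsection{Algorithms for Comparison}

We compare \eqref{eq:filter} with the conditioning filter $v=g^\top D/M$. The latter is Doob's transform, and it is the path integral controller for an infinite failure penalty. Both filters have the same budget, and the conditioning filter is switched off when the budget is spent.

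\subsection{Settings}

Let $dX_t=v_t\,dt+dW_t$ and $\gC=[0,\infty)$. Then $\mathbf F(z,T)=2\Phi(z/\sqrt T)-1$. Until the first exit, \eqref{eq:filter} reads
\[
v_t=\frac{2\sqrt{r^2-\En_t}\;\Phi'\big(X_t/\sqrt{H-t}\big)}{\sqrt{H-t}\;I\big(2\Phi(X_t/\sqrt{H-t})-1\big)} .
\]
For indefinite operation, we take $\gC=[-1,1]$ and $x=0$, so that $\lambda=\pi^2/8$.

\subsection{Results}

Table~\ref{tab} lists the least budgets from Corollary~\ref{cor:energy}. The same numbers apply to every system that satisfies Assumption~\ref{as:match}. For the example in~\cite{wang21}, where $g=1$ and $\sigma=2$, they are multiplied by four.

\begin{table}[h]
\centering
\caption{Least energy budget for failure probability $\epsilon$}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Nominal probability & $\epsilon=10^{-3}$ & $\epsilon=10^{-6}$ & $\epsilon=10^{-9}$\\
\hline\hline
$p=0.9$ & $3.3$ & $12.1$ & $22.2$\\ \hline
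$p=0.5$ & $9.5$ & $22.6$ & $36.0$\\ \hline
$p=0.01$ & $29.3$ & $50.1$ & $69.3$\\ \hline
\end{tabular}
\end{table}

Under the conditioning filter, $\log M$ is a Brownian motion with drift $\frac12$ when time is measured by the energy spent. It starts at $-a$, where $a=\log(1/p)$, and stops at zero. Without a budget, this filter therefore succeeds almost surely, with mean energy $2a$. With budget $r^2$, the reflection principle gives the failure probability
\[
\frac{e^{a/2-r^2/8}}{r}\int_0^\infty(1-e^{-z})\,e^{-z/2}\Big[\Phi'\Big(\frac{z-a}r\Big)-\Phi'\Big(\frac{z+a}r\Big)\Big]dz=e^{-r^2/8+o(r^2)} .
\]
For fixed $p$ and $\epsilon\to0$, it thus needs a budget of $(8+o(1))\log(1/\epsilon)$. The filter \eqref{eq:filter} needs $(2+o(1))\log(1/\epsilon)$. Both push in the same direction, so this factor of four comes from the gain alone.

On $[-1,1]$, Theorem~\ref{thm:life} shows that the best lifetime grows exponentially in $B$ exactly when $\rho>\pi^2/4$. At $\rho=\pi^2/2$, it is $e^{B/4+o(B)}$.

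\section{Conclusion}

For diffusions with matched noise, we found the exact relation between a hard energy budget and the closed-loop probability of any finite-horizon specification. The only optimal filter follows the gradient of the nominal safe probability. Under a return condition, we also found the optimal lifetime exponent for a rechargeable budget. For additive noise and Lipschitz margins, the finite-horizon optimum can be approached with a number of simulations that is polylogarithmic in the inverse risk. Exact tradeoffs remain open for unmatched noise, for prescribed amplitude limits, and for sliding windows that continue after a failure.

\begin{thebibliography}{99}

\bibitem{wang21} Z.~Wang, H.~Jing, C.~Kurniawan, A.~Chern, and Y.~Nakahira, ``Myopically verifiable probabilistic certificate for long-term safety,'' arXiv:2110.13380.

\bibitem{wang24} Z.~Wang, H.~Jing, C.~Kurniawan, A.~Chern, and Y.~Nakahira, ``Myopically verifiable probabilistic certificates for safe control and learning,'' arXiv:2404.16883.

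\bibitem{prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol.~52, 2007.

\bibitem{xue} B.~Xue, ``Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification,'' arXiv:2611.04888.

\bibitem{chern} A.~Chern, X.~Wang, A.~Iyer, and Y.~Nakahira, ``Safe control in the presence of stochastic uncertainties,'' arXiv:2104.01259.

\bibitem{krstic} M.~Krstic, ``Inverse optimal safety filters,'' arXiv:2112.08225.

\bibitem{fleming} W.~H. Fleming, ``Exit probabilities and optimal stochastic control,'' \emph{Appl. Math. Optim.}, vol.~4, 1978.

\bibitem{kappen} H.~J. Kappen, ``Path integrals and symmetry breaking for optimal control theory,'' \emph{J. Stat. Mech.}, P11011, 2005.

\bibitem{patil} A.~Patil, A.~Duarte, A.~Smith, T.~Tanaka, and F.~Bisetti, ``Chance-constrained stochastic optimal control via path integral and finite difference methods,'' arXiv:2205.00628.

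\bibitem{broek} B.~van den Broek, W.~Wiegerinck, and H.~J. Kappen, ``Risk sensitive path integral control,'' in \emph{Proc. UAI}, 2010.

\bibitem{ari} A.~Arapostathis and V.~S. Borkar, ``A variational characterization of the optimal exit rate for controlled diffusions,'' arXiv:2002.05348.

\bibitem{kulldorff} M.~Kulldorff, ``Optimal control of favorable games with a time limit,'' \emph{SIAM J. Control Optim.}, vol.~31, 1993.

\bibitem{andric} S.~Andric, ``An exact quantile-energy equality for terminal halfspaces in linear-Gaussian control with a discrete-time companion, KL/Schr\"odinger links, and high-precision validation,'' arXiv:2510.17945.

\bibitem{borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Invent. Math.}, vol.~30, 1975.

\bibitem{sudakov} V.~N. Sudakov and B.~S. Tsirelson, ``Extremal properties of half-spaces for spherically invariant measures,'' \emph{J. Soviet Math.}, vol.~9, 1978.

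\bibitem{barthe} F.~Barthe and B.~Maurey, ``Some remarks on isoperimetry of Gaussian type,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~36, 2000.

\bibitem{eldan} R.~Eldan, ``A two-sided estimate for the Gaussian noise stability deficit,'' \emph{Invent. Math.}, vol.~201, 2015.

\bibitem{shepp} L.~A. Shepp, J.~K. Wolf, A.~D. Wyner, and J.~Ziv, ``Binary communication over the Gaussian channel using feedback with a peak energy constraint,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.

\bibitem{smith} A.~Smith and A.~Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520.

\bibitem{etesami} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody, ``Computational concentration of measure: Optimal bounds, reductions, and more,'' in \emph{Proc. SODA}, 2020.

\bibitem{beigi} S.~Beigi, O.~Etesami, M.~Mahmoody, and A.~Najafi, ``New algorithmic directions in optimal transport and applications for product spaces,'' arXiv:2509.21502.

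\bibitem{ks} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.

\bibitem{js} J.~Jacod and A.~N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.

\bibitem{champagnat} N.~Champagnat, K.~A. Coulibaly-Pasquier, and D.~Villemonais, ``Criteria for exponential convergence to quasi-stationary distributions and applications to multi-dimensional diffusions,'' in \emph{S\'eminaire de Probabilit\'es XLIX}. Springer, 2018.

\end{thebibliography}

\end{document}
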